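\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title[The Helton--Nie conjecture in dimension five]
{The Helton--Nie conjecture fails in dimension five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the convex set of all $x\in\RR^5$ such that
\[
t^4+x_4t^3+x_3t^2+x_2t+x_1\ge\max\{t-x_5,0\}^4\quad\text{for all }t\in\RR
\]
has no semidefinite representation (SDr). Scheiderer's explicit
counterexample to the Helton--Nie conjecture has dimension $14$. Our
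argument also gives a semialgebraic norm on $\RR^5$ whose unit ball has no
SDr, and a linear semi-infinite polynomial program in five variables,
indexed by a square, whose feasible set has no SDr. For an integer
$\alpha\ge1$ and an even $d\ge\alpha$, we show that the pairs $(q,\xi)$
with $\deg q\le d$ and $q(t)\ge\max\{t-\xi,0\}^\alpha$ on $\RR$ form an SDr
set exactly when $\alpha=1$, or $\alpha=2$ and $d\le4$. Finally, for the
intersection of our example with a fixed box, the best error of an outer
approximation by linear matrix inequalities with $N$ entries in total lies
between $e^{-CN\log N}$ and $e^{-cN}$ for large $N$.
\end{abstract}

\subjclass[2020]{90C22; 90C34; 14P10; 52A20}
\keywords{semidefinite representation; spectrahedral shadow; Helton--Nie
conjecture; convex semi-infinite systems; partial moments}

\maketitle

\section{Introduction}

The subject of this paper is the feasible set
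\begin{equation}\label{eq:sip}
\{x\in\RR^m\mid p(x,y)\le0,\ \ \forall y\in\Y\}\tag{SIP}
\end{equation}
of a semi-infinite program, where $p$ and $\Y$ are semialgebraic and every
$p(\cdot,y)$ is convex. To optimize over it by one semidefinite program
(SDP), we need a \emph{semidefinite representation} (SDr), that is, a
description of the form
\begin{equation}\label{eq:sdr}
\Big\{x\in\RR^m\ \Big|\ \exists w\in\RR^l,\
A_0+\sum_{i=1}^m x_iA_i+\sum_{j=1}^l w_jB_j\succeq0\Big\}
\end{equation}
with real symmetric matrices $A_i,B_j$. Sets of this form are also called
spectrahedral shadows.

Guo and Zhang \cite{GZ} study \eqref{eq:sip} when $p$ is a polynomial that
is sos-convex in $x$. They construct outer SDr approximations and prove,
under regularity assumptions, an error bound $O(\log k/k)$ at order $k$. If
$\Y$ is an interval, the same ingredients give an exact SDr (see
Proposition \ref{prop:curve}). This suggests asking how far one can move
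from that case, and how many variables one can allow, before exact
representations cease to exist.

The second question belongs to a well-known problem. Nemirovski \cite{Nem}
asked whether every convex semialgebraic set has an SDr, and Helton and Nie
\cite{HN} conjectured that it does. Scheiderer proved the conjecture in the
plane \cite{S1} and disproved it in general \cite{S2}. He gave an explicit
counterexample of dimension $14$ and asked for the smallest possible
dimension. Later counterexamples include sets of separable states
\cite{Faw}, the copositive cones of order at least five \cite{BKT}, and
certain hyperbolicity cones \cite{OA}. We know of no counterexample in the
literature of dimension ten or less.

Write $s_+=\max\{s,0\}$ and, for $x\in\RR^5$,
\[
q_x(t):=t^4+x_4t^3+x_3t^2+x_2t+x_1 .
\]
Our main result is that the convex semialgebraic set
\begin{equation}\label{eq:main}
\{x\in\RR^5\mid (t-x_5)_+^4-q_x(t)\le0,\ \ \forall t\in\RR\}
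\end{equation}
\emph{has no SDr} (Theorem \ref{th:main}). The same holds with $t\in[0,1]$.
So the Helton--Nie conjecture fails in every dimension $m\ge5$. The example
is very close to the exact case above. Its index is a single real number,
and deleting the subscript $+$ turns its constraint into an sos-convex
polynomial. Writing $s_+^4$ as a maximum of affine functions gives a
counterexample inside the class of \cite{GZ}, with a square as index set
(Corollary \ref{cor:main}). We do not treat dimensions three and four.

Constraints such as \eqref{eq:main} arise when a partial moment
$\mathbb{E}(T-\xi)_+^\alpha$ of a random variable $T$ is bounded in terms
of its first $d$ moments. For a fixed threshold $\xi$, such bounds are
computed by SDP (cf.\ \cite{BP}). We settle the case in which $\xi$ is a
decision variable. For an integer $\alpha\ge1$ and an even $d\ge\alpha$,
the constraint has an SDr if and only if $\alpha=1$, or $\alpha=2$ and
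$d\le4$ (Theorem \ref{th:moments}).

We also determine, up to a logarithmic factor in the size, the best
convergence rate of outer SDr approximations of \eqref{eq:main} within a
fixed box. With $N$ matrix entries in total and $N$ large, the best error
lies between $e^{-CN\log N}$ and $e^{-cN}$ (Corollary \ref{cor:rate}). The
set is fixed here, whereas the lower bounds on SDP size in
\cite{LRS,KL,GHR} concern growing dimension.

Our starting point is borrowed. An SDr yields a positive semidefinite
factorization by \cite{GPT}. Exploiting the generic smoothness of
semialgebraic factors is Scheiderer's idea \cite{S2}, and we use it in the
elementary form given by Fawzi \cite{Faw}. Sums of squares with fractional
exponents appear in \cite{BKT}. The new step takes place at a generic point
of a boundary curve. There we let two double zeros collide, which forces a
derivative of the factorization to be smaller than the constraint permits.

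Section \ref{sec:pre} collects the tools. Section \ref{sec:main} contains
the counterexample and the classification for partial moments. Section
\ref{sec:rate} treats convergence rates, with one technical proof placed in
Appendix \ref{app}.

\section{Preliminaries}\label{sec:pre}

We write $\RR[t]_d$ for the real polynomials of degree at most $d$, and
\emph{sos} for a sum of squares of polynomials. For matrices,
$\langle A,B\rangle=\tr(A^TB)$ and $\|A\|^2=\langle A,A\rangle$. If
$A,B\succeq0$, then $\langle A,B\rangle=\|A^{1/2}B^{1/2}\|^2$. The norm of
a polynomial is the Euclidean norm of its coefficient vector.

A block-diagonal pattern with blocks of orders $r_1,\ldots,r_s$ has
\emph{weight} $r_1^2+\cdots+r_s^2$. The representation \eqref{eq:sdr} has
weight $N$ if all its matrices follow one pattern of weight $N$. In
particular, a single inequality of order $r$ has weight $r^2$. Weights
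matter only in Section \ref{sec:rate}.

A \emph{factorization} of a function $h(y,z)$ on a product of two sets is
an identity
\[
h(y,z)=\langle A(y),B(z)\rangle,\qquad A(y)\succeq0,\quad B(z)\succeq0,
\]
with matrices of one finite order. Its weight is defined in the same way.
The first lemma is a version of the factorization theorem of \cite{GPT}.

\begin{lemma}\label{lem:fact}
Let $\Lambda\neq\emptyset$ have an SDr of weight $N$, and let $(h_y)$ be a
family of affine functions that are nonnegative on $\Lambda$. Then
$(y,x)\mapsto h_y(x)$, $x\in\Lambda$, has a factorization of weight at most
$N+1$.
\end{lemma}

\begin{proof}
Let $M(x,w)$ be the pencil in \eqref{eq:sdr}, and let $E$ be the affine
hull of $\{M\succeq0\}$. The kernel of $M$ at a relative interior point of
$\{M\succeq0\}$ lies in the kernel at every point of $E$. After compressing
to its orthogonal complement, we may assume that $M$ is strictly feasible
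on $E$. SDP duality gives a block-diagonal $A_y\succeq0$ and a number
$a_y\ge0$ with $h_y(x)=\langle A_y,M(x,w)\rangle+a_y$ on $E$. Choose a
feasible $w(x)$ for each $x\in\Lambda$, and put $A(y)=A_y\oplus a_y$ and
$B(x)=M(x,w(x))\oplus1$.
\end{proof}

\begin{lemma}\label{lem:select}
Suppose that $h(y,z)$ has a factorization.
\begin{enumerate}[\upshape(i)]
\item If $h(y,z)=\langle a(y),b(z)\rangle$ for semialgebraic maps $a,b$,
then $A$ and $B$ can be chosen semialgebraic.
\item If $h$ is bounded, then compressing both factors to a suitable fixed
subspace gives a factorization, of no larger weight, in which $B$ is
bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The pairs $(B(z),b(z))$ span a finite-dimensional space. So the
condition that $\langle A,B(z)\rangle=\langle a(y),b(z)\rangle$ for all $z$
reduces to finitely many $z$, and it is semialgebraic in $(y,A)$. By
semialgebraic choice we may take $A(y)\succeq0$ semialgebraic. Now exchange
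the roles of the two factors.

(ii) Compress to the sum $V$ of the ranges of all $A(y)$, which respects
the blocks. Some finite sum $\sum_iA(y_i)$ is positive definite on $V$, and
its inner product with $B(z)$ is bounded.
\end{proof}

We shall use Puiseux's theorem with a parameter.

\begin{proposition}[cf.\ \cite{Paw}]\label{prop:puiseux}
Let $S$ be a semialgebraic matrix function on $(0,1)^2$. There are a
nonempty open interval $I\subset(0,1)$, a number $\delta>0$ and integers
$\nu\ge1$, $k\ge0$ such that $v^kS(t,v^\nu)$ extends analytically from
$I\times(0,\delta)$ to $I\times(-\delta,\delta)$.
\end{proposition}

Indeed, each entry of $S$ is Nash outside an algebraic curve, and there it
is a root of a square-free polynomial over $\RR[t,u]$. Near a generic point
of the line $u=0$, the leading coefficient and the discriminant of that
polynomial are powers of $u$ times units. The Abhyankar--Jung theorem then
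applies. For $t\in I$ and small $u>0$ we obtain an expansion
\begin{equation}\label{eq:puiseux}
S(t,u)=\sum_{e}S_e(t)\,u^e .
\end{equation}
The exponents $e\in\frac1\nu\mathbb{Z}$ are bounded below, the $S_e$ are
analytic on $I$, and the series may be differentiated termwise in $t$.

We also need three classical facts. A nonnegative univariate polynomial is
sos. By Hilbert's theorem, so is a nonnegative bivariate polynomial of
degree at most four. By the Markov--Luk\'acs theorem, an element of
$\RR[t]_{2k+1}$ that is nonnegative on $[a,b]$, respectively on
$[0,\infty)$, has the form $(t-a)f_0^2+(b-t)f_1^2$, respectively
$f_0^2+tf_1^2$, with $f_0,f_1\in\RR[t]_k$.

\section{Feasible sets without an SDr}\label{sec:main}

We first prove the main theorem, in a form that covers every set between a
fixed surface and a fixed family of half-spaces. We then treat partial
moments and compare the results with the sos-convex case.

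\subsection{A counterexample in $\RR^5$}

Let $\ell:\RR\to\RR$ satisfy the following assumption.

\smallskip
\noindent\textbf{A:} $\ell$ is convex and semialgebraic, $\ell(s)=0$ for
$s\le0$, and $0<\ell(s)\le s^4$ for $0<s\le1$.
\smallskip

\noindent The model case is $\ell(s)=s_+^4$. Let $\ell'$ be the right
derivative, and define affine functions on $\RR^5$ by
\begin{equation}\label{eq:h}
h_{t,u}(x):=q_x(t)-\ell(u)-\ell'(u)(t-x_5-u).
\end{equation}
Put
\begin{align*}
\K_\ell&:=\{x\in\RR^5\mid q_x(t)\ge\ell(t-x_5),\ \forall t\in[0,1]\},\\
\bH_\ell&:=\{x\in\RR^5\mid h_{t,u}(x)\ge0,\ \forall (t,u)\in[0,1]^2\}.
\end{align*}
For $0\le\tau\le\sigma\le1$, let $z(\tau,\sigma)$ be the point $x\in\RR^5$
with
\[
q_x(t)=(t-\tau)^2(t-\sigma)^2,\qquad x_5=\sigma ,
\]
and let $\Z$ be the set of these points. For all real $t$ we have
$(t-\tau)^2(t-\sigma)^2\ge(t-\sigma)_+^4$. Together with the convexity of
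$\ell$, this gives
\[
\Z\subseteq\K_\ell\subseteq\bH_\ell .
\]

\begin{proposition}\label{prop:main}
Under \textbf{A}, the nonnegative function $h_{t,u}(z)$ on
$[0,1]^2\times\Z$ has no factorization.
\end{proposition}

\begin{proof}
Suppose that it has one. By Lemma \ref{lem:select}, and after taking square
roots,
\begin{equation}\label{eq:SR}
\|S(t,u)R(\tau,\sigma)\|^2
=(t-\tau)^2(t-\sigma)^2-\ell(u)-\ell'(u)(t-\sigma-u)
\end{equation}
with $S$ semialgebraic and $R$ bounded. Take $I$ and the expansion
\eqref{eq:puiseux} from Proposition \ref{prop:puiseux}, and fix
$\sigma\in I$. The function $\ell'$ is semialgebraic and positive on
$(0,1]$. Hence $\ell'(u)=cu^\beta(1+o(1))$ as $u\downarrow0$, for some
$c>0$ and $\beta\in\mathbb{Q}$.

Let $\tau\in I$ with $\tau<\sigma$. Setting $t=\sigma$ and $t=\tau$ in
\eqref{eq:SR} gives
\begin{equation}\label{eq:two}
\|S(\sigma,u)R(\tau,\sigma)\|^2\le u\,\ell'(u),\qquad
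\|S(\tau,u)R(\tau,\sigma)\|^2\le2\ell'(u).
\end{equation}
Both matrices are therefore $O(u^{\beta/2})$, which means that
\[
S_e(\sigma)R(\tau,\sigma)=S_e(\tau)R(\tau,\sigma)=0
\qquad\text{for all }e<\beta/2 .
\]
Subtract these equations and divide by $\sigma-\tau$. Let
$\tau\uparrow\sigma$ along a sequence for which $R(\tau,\sigma)$ converges,
say to $R_0$. We obtain $S_e'(\sigma)R_0=0$ for all $e<\beta/2$, and so
\begin{equation}\label{eq:small}
\|\partial_tS(\sigma,u)R_0\|=O(u^{\beta/2}).
\end{equation}

Along the same sequence, \eqref{eq:SR} converges to
\[
\|S(t,u)R_0\|^2=(t-\sigma)^4-\ell(u)-\ell'(u)(t-\sigma-u).
\]
Differentiate this at $t=\sigma$. By \eqref{eq:small} and the limit of the
first inequality in \eqref{eq:two},
\[
\ell'(u)\le2\,\|S(\sigma,u)R_0\|\,\|\partial_tS(\sigma,u)R_0\|
=O(u^{\beta+1/2}).
\]
This contradicts $\ell'(u)=cu^\beta(1+o(1))$.
\end{proof}

\begin{theorem}\label{th:main}
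Under \textbf{A}, no set $\Lambda$ with
$\Z\subseteq\Lambda\subseteq\bH_\ell$ has an SDr. In particular, the closed
convex semialgebraic sets $\K_\ell$ and \eqref{eq:main} have no SDr.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:fact}, an SDr of $\Lambda$ would give the factorization
excluded by Proposition \ref{prop:main}. The set \eqref{eq:main} lies
between $\Z$ and $\K_\ell$ for $\ell(s)=s_+^4$.
\end{proof}

From now on, $h_{t,u}$ refers to the case $\ell(s)=s_+^4$. For $u\ge0$ it
is the polynomial
\begin{equation}\label{eq:h4}
h_{t,u}(x)=x_1+x_2t+x_3t^2+x_4t^3+4x_5u^3+(t^4-4tu^3+3u^4).
\end{equation}
The expression in parentheses equals $(t-u)^2((t+u)^2+2u^2)$, so it is
nonnegative. We also note that
\begin{equation}\label{eq:bounds}
\Z\subset\X:=[-6,6]^4\times[0,1],\qquad
0\le h_{t,u}(z)\le8\ \text{ on }[0,1]^2\times\Z .
\end{equation}

\begin{corollary}\label{cor:main}
None of the following convex semialgebraic subsets of $\RR^5$ has an SDr:
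\begin{enumerate}[\upshape(i)]
\item the compact set
$\{x\in\X\mid h_{t,u}(x)\ge0,\ \forall(t,u)\in[0,1]^2\}$;
\item the convex hull of
$\{(t,\,t^2,\,t^3,\,u^3,\,t^4-4tu^3+3u^4)\mid (t,u)\in[0,1]^2\}$;
\item the unit ball of the norm
\[
x\longmapsto\max_{(t,u)\in[0,1]^2}
\frac{|x_1+x_2t+x_3t^2+x_4t^3+4x_5u^3|}{4+t^4-4tu^3+3u^4}.
\]
\end{enumerate}
For every $m\ge5$, some semialgebraic convex body in $\RR^m$ has no SDr.
\end{corollary}

\begin{proof}
Part (i) follows from Theorem \ref{th:main} and \eqref{eq:bounds}.

For (ii), formula \eqref{eq:h4} associates with each $z\in\Z$ an affine
function that is nonnegative on the hull. Its value at the point with
parameters $(t,u)$ is $h_{t,u}(z)$. Apply Lemma \ref{lem:fact} and
Proposition \ref{prop:main}.

For (iii), translate the ball by $a=(4,0,0,0,0)$. The translate is defined
by $0\le h_{t,u}(x)\le2h_{t,u}(a)$ for $(t,u)\in[0,1]^2$. Since
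$h_{t,u}(a)\ge4$, it contains $\Z$, and Theorem \ref{th:main} applies.

For $m>5$, take the product of this ball with a cube.
\end{proof}

\subsection{Bounds on partial moments}

For an integer $\alpha\ge1$ and an even $d\ge\alpha$, consider the convex
set
\[
\K_{\alpha,d}:=\{(q,\xi)\in\RR[t]_d\times\RR\mid
q(t)\ge(t-\xi)_+^\alpha,\ \forall t\in\RR\}.
\]
Each of its points certifies the bound
$\mathbb{E}(T-\xi)_+^\alpha\le\mathbb{E}\,q(T)$, whose right side depends
only on the first $d$ moments of $T$. We begin with a necessary condition
for an SDr. Its proof adapts the homogenization argument of \cite{S2,Faw}
to the expansion \eqref{eq:puiseux}.

\begin{proposition}\label{prop:frac}
Let $\alpha\ge2$. Suppose that $\K_{\alpha,d}$ has an SDr and that
$(q,0)\in\K_{\alpha,d}$. Then for $t\in\RR$ and $u>0$,
\begin{equation}\label{eq:F}
F(t,u):=q(t)-\alpha u^{\alpha-1}t+(\alpha-1)u^\alpha
=\Big\|\sum_e g_e(t)u^e\Big\|^2 ,
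\end{equation}
where $e$ runs over finitely many nonnegative rationals and the $g_e$ are
vectors of polynomials. Every nonzero $g_e$ satisfies
\begin{equation}\label{eq:deg}
\deg g_e\le d\Big(\frac12-\frac e\alpha\Big).
\end{equation}
If $q(t_0)=0$, then $g_e(t_0)=0$ for all $e<(\alpha-1)/2$.
\end{proposition}

\begin{proof}
For $(t,u)\in(0,1)^2$, the affine function
\[
(Q,\xi)\mapsto Q(t)-\alpha u^{\alpha-1}(t-\xi)+(\alpha-1)u^\alpha
\]
is nonnegative on $\K_{\alpha,d}$. For $(\sigma,\kappa)\in(0,1)^2$, the
point $(\kappa^\alpha q((\cdot-\sigma)/\kappa),\sigma)$ lies in
$\K_{\alpha,d}$. Lemmas \ref{lem:fact} and \ref{lem:select}(i) give
semialgebraic $S,R$ with
\[
\|S(\sigma+s,u)R(\sigma,\kappa)\|^2=\kappa^\alpha F(s/\kappa,u/\kappa).
\]
Fix $\sigma$ in the interval $I$ of Proposition \ref{prop:puiseux}, and
expand $R(\sigma,\cdot)$ in a Puiseux series. The product $SR$ becomes a
convergent series in $s$ and in roots of $u$ and $\kappa$, with exponents
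bounded below. Its part $G$ of lowest total degree is a finite sum. Since
$\|G\|^2\ne0$, it is the lowest part of $\|SR\|^2$. The right side is
homogeneous, so it equals $\|G\|^2$. Setting $\kappa=1$ gives \eqref{eq:F}.

The remaining claims hold because extreme terms cannot cancel in a sum of
squares. There are no negative exponents, since $F$ stays bounded as
$u\downarrow0$. If we give $t$ the degree $1/d$ and $u$ the degree
$1/\alpha$, then $F$ has degree at most $1$, which proves \eqref{eq:deg}.
Finally, $q(t_0)=0$ implies $F(t_0,u)=O(u^{\alpha-1})$.
\end{proof}

\begin{theorem}\label{th:moments}
Let $\alpha\ge1$ be an integer and let $d\ge\alpha$ be even. Then
$\K_{\alpha,d}$ has an SDr if and only if $\alpha=1$, or $\alpha=2$ and
$d\le4$.
\end{theorem}

\begin{proof}
For $\alpha=1$, the constraint says that $q$ and $q-t+\xi$ are sos. For
$\alpha=2$, it says that $q(t)-2v^2(t-\xi)+v^4\ge0$ for all
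$(t,v)\in\RR^2$. If $d\le4$, this is an sos condition by Hilbert's theorem.
These polynomials depend affinely on $(q,\xi)$, so both cases give an SDr.

For $d_0\le d$, the set $\K_{\alpha,d_0}$ is a linear section of
$\K_{\alpha,d}$. It thus suffices to exclude an SDr for the smallest
remaining $d$. Assume that one exists.

\emph{The case $\alpha\ge3$.} Let $d$ be the even number in
$\{\alpha,\alpha+1\}$, so that $4\le d<2\alpha$. Take
$q=t^2(t+1)^2(1+t^2)^{(d-4)/2}$. For $t\ge0$ we have
$q(t)\ge\max\{t^2,t^d\}\ge t^\alpha$, so Proposition \ref{prop:frac}
applies. Put $e_0=\alpha/2-1$. The vector $g_{e_0}$ vanishes at $0$ and
$-1$, and its degree is at most $d/\alpha<2$. Hence $g_{e_0}=0$. Since
$F(0,u)=(\alpha-1)u^\alpha$, we also have $g_e(0)=0$ for $e\ne\alpha/2$.
Comparing the coefficients of $tu^{\alpha-1}$ in \eqref{eq:F} gives the
contradiction
\[
-\alpha=2\langle g_{\alpha/2}(0),g_{e_0}'(0)\rangle=0 .
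\]

\emph{The case $\alpha=2$, $d=6$.} Take $q=t^2(t+1)^2(t+2)^2\ge t_+^2$. For
$e<1/2$, the vector $g_e$ has three zeros and degree at most $3(1-e)$. So
$g_e=0$ for $0<e<1/2$, and $g_0=t(t+1)(t+2)a$ for a constant vector $a$.
Also, $g_1$ is constant and $\deg g_{1/2}\le1$. The coefficient of $u$ in
\eqref{eq:F} is
\[
-2t=2\langle a,g_1\rangle\,t(t+1)(t+2)+\|g_{1/2}(t)\|^2 .
\]
The cubic term forces $\langle a,g_1\rangle=0$. Then $-2t\ge0$ on $\RR$,
which is false.
\end{proof}

\subsection{Some discussions}

The next statement combines known results. We include it to show where our
examples lie relative to the class in \cite{GZ}. Recall that a polynomial
is \emph{sos-convex} if its Hessian equals $H^TH$ for a polynomial matrix
$H$.

\begin{proposition}\label{prop:curve}
Let $\Y$ be compact and semialgebraic of dimension at most one. Let $p$ be
a polynomial such that $p(\cdot,y)$ is sos-convex for all $y\in\Y$. Then
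\eqref{eq:sip} has an SDr.
\end{proposition}

\begin{proof}
Choose $k\ge1$ with $2k\ge\deg_xp$. Let $L$ range over the linear
functionals on $\RR[x]_{2k}$ that are nonnegative on squares and satisfy
$L(1)=1$. By \cite[Theorem 2.6]{Las}, $f(L(x))\le L(f)$ for every
sos-convex $f\in\RR[x]_{2k}$. Hence \eqref{eq:sip} consists of the points
$L(x)$ for which $-L(p(x,y))\ge0$ on $\Y$. By \cite{S1}, the convex hull of
a compact semialgebraic set of dimension at most one has an SDr. By
duality, so does the cone of polynomials of a given degree that are
nonnegative on $\Y$.
\end{proof}

Two hypotheses of this proposition are now seen to be necessary with only
five variables. First, the index set cannot have dimension two. In
Corollary \ref{cor:main}(i), the constraints are affine in $x$ and quartic
in the index, and $(2,0,0,0,\frac12)$ is a Slater point. With a linear
objective, this program satisfies the assumptions A1--A3 of \cite{GZ}. No
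hierarchy of SDr sets reaches its feasible set at a finite order.

Second, polynomials cannot be replaced by piecewise sos-convex polynomials,
whatever finite order of smoothness is imposed. For every integer
$\alpha\ge4$, the function $\ell(s)=s_+^\alpha$ is of class $C^{\alpha-1}$
and satisfies \textbf{A}. For even $\alpha$, both of its pieces are
sos-convex.

\section{Convergence rate analysis}\label{sec:rate}

We now study outer approximations of the compact set
\[
\K:=\{x\in\X\mid q_x(t)\ge(t-x_5)_+^4,\ \forall t\in\RR\}.
\]
It contains $\Z$ and has no SDr by Theorem \ref{th:main}.

For a lower bound on the error, we replace Proposition \ref{prop:puiseux}
by a quantitative statement. It is proved in Appendix \ref{app}.

\begin{proposition}\label{prop:smooth}
Let $0<\varepsilon\le1$. Suppose that $h_{t,u}(z)+\varepsilon$ has a
factorization of weight at most $N$ on $[0,1]^2\times\Z$. Then there are
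symmetric matrices $S(t,u),R(z)$, all in one pattern of weight at most $N$,
and a number $1\le M\le e^{C_0N}$, with $C_0$ absolute, such that:
\begin{enumerate}[\upshape(i)]
\item $0\le\|S(t,u)R(z)\|^2-h_{t,u}(z)\le(N+1)\varepsilon$;
\item $S(\cdot,u)$ is analytic on $(0,1)$ for every $u$;
\item for any $u_1,\ldots,u_{N+1}\in(0,1)$, there is an interval
$[c-\frac1M,c+\frac1M]\subset(0,1)$ on which
$\|\partial_t^3S(t,u_i)R(z)\|\le M$ for all $i$ and $z$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{th:lower}
Let $\Lambda\supseteq\Z$ have an SDr of weight at most $N$, where $N\ge2$.
Let $\varepsilon\ge0$, and suppose that $h_{t,u}\ge-\varepsilon$ on
$\Lambda$ for all $(t,u)\in[0,1]^2$. Then $\varepsilon\ge e^{-CN\log N}$,
with $C$ an absolute constant.
\end{theorem}

\begin{proof}
It suffices to treat $0<\varepsilon\le1$. After replacing $N$ by $N+1$,
Lemma \ref{lem:fact} allows us to apply Proposition \ref{prop:smooth}. Put
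\[
J=N+1,\quad\rho=(20J)^{-2},\quad\delta=\rho^{2J+1}/M,\quad
u_i=\delta\rho^{2i},\quad\kappa_j=\delta\rho^{2j+1}
\]
for $1\le i,j\le J$. Since $\log(1/u_J)=O(N\log N)$, it is enough to derive
a contradiction from $(N+1)\varepsilon\le\rho u_J^4$.

Take $c$ as in Proposition \ref{prop:smooth}(iii). Let
$R_j=R(z(c-\kappa_j,c+\kappa_j))$, and define a $J\times J$ matrix $G$ by
\[
G_{ij}:=u_i^{-2}\|\partial_tS(c,u_i)R_j\|^2
=\big\langle u_i^{-2}(\partial_tS(c,u_i))^2,R_j^2\big\rangle .
\]
The inner product is taken in a space of dimension at most $N$. Hence $G$
is singular.

Fix $i,j$. Write $u=u_i$, $\kappa=\kappa_j$ and $g(s)=S(c+s,u)R_j$. Then
\begin{equation}\label{eq:g}
0\le\|g(s)\|^2-\big[(s^2-\kappa^2)^2-4u^3(s-\kappa)+3u^4\big]\le\rho u^4 ,
\end{equation}
and Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\|g(s)-g(-s)-2sg'(0)\|\le Ms^3\qquad(0\le s\le\delta).
\end{equation}
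For these $s$ we also have $Ms^2\le M\delta^2=\rho u_J\le\rho u$.

Let $i>j$, so that $u\le\rho\kappa$. By \eqref{eq:g},
$\|g(\kappa)\|^2\le4u^3\kappa$ and $\|g(-\kappa)\|^2\le12u^3\kappa$. Using
\eqref{eq:taylor} with $s=\kappa$, we get
\[
\|g'(0)\|/u\le3\sqrt{u/\kappa}+\rho\le4\sqrt\rho .
\]

Let $i\le j$, so that $\kappa\le\rho u$. By \eqref{eq:g}, both $\|g(u)\|^2$
and $\|g(-u)\|^2-8u^4$ lie in $[0,5\rho u^4]$. Using \eqref{eq:taylor} with
$s=u$, we get
\[
\big|\,\|g'(0)\|/u-\sqrt2\,\big|\le\sqrt{5\rho}+\rho\le3\sqrt\rho .
\]

Let $U$ be the $J\times J$ matrix with ones on and above the diagonal and
zeros below it. The two estimates show that every entry of $G-2U$ has
absolute value at most $10\sqrt\rho$. So $G-2U$ has operator norm at most
$10J\sqrt\rho=1/2$. The matrix $U^{-1}$ is the identity minus a shift, so
all singular values of $2U$ are at least $1$. Thus $G$ is nonsingular, a
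contradiction.
\end{proof}

This argument does not use Proposition \ref{prop:puiseux}. It therefore
gives a second proof of Theorem \ref{th:main} for $\ell(s)=s_+^4$.

We turn to the upper bound. We use a separate sos certificate of fixed
degree on each piece of a subdivision, as is done in \cite{ADHS}. The point
is that the pieces can be taken to be geometric layers in $u$. Let
\[
\mathcal{R}:=\{\psi\in\RR[t]_3\mid\psi\ge0\text{ on }[0,\infty),\
t^4+\psi\ge0\text{ on }\RR\},
\]
and put $F_\psi(t,u):=\psi(t)+t^4-4tu^3+3u^4$. For $\delta>0$, define the
SDr cone
\[
\mathcal{T}_\delta:=\{(u-1)s_1+(1+\delta-u)s_2\mid
s_1,s_2\in\RR[t,u]\text{ sos of degree at most }12\}.
\]
It is invariant under translations of $t$. By the Markov--Luk\'acs theorem,
it contains every product $\pi(u)s(t,u)$ in which $\pi\in\RR[u]_7$ is
nonnegative on $[1,1+\delta]$ and $s$ is sos of degree at most six.

\begin{proposition}\label{prop:layer}
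There is $\delta>0$ such that $F_\psi\in\mathcal{T}_\delta$ for all
$\psi\in\mathcal{R}$.
\end{proposition}

\begin{proof}
We choose small absolute constants $c_1$, $c_2$ and $\delta$, in this
order. Note first that
\begin{equation}\label{eq:neg}
F_\psi(t,u)\ge3u^4+4u^3|t|\qquad(t\le0,\ u\ge0).
\end{equation}

\emph{Case 1: $\|\psi\|\le c_1$.} Write $\psi=f_0^2+tf_1^2$ with $f_0,f_1$
affine. Since $f_1^2\le\psi$ on $[1,2]$, we have $\|f_1\|=O(\sqrt{c_1})$.
Now
\begin{align*}
F_\psi={}&f_0^2+(u-1)f_1^2+f_1^2\Big(1+\frac{t-u}2\Big)^2+(u^2-1)(t-u)^2\\
&+(t-u)^2\Big[(t+u)^2+u^2+1-\frac{f_1^2}4\Big].
\end{align*}
For small $c_1$, the bracket is a nonnegative quadratic, hence sos.

\emph{Case 2: $\psi(t)\ge c_2$ whenever $|t-1|\le c_2$.} Put
$f(t)=F_\psi(t,1)=\psi(t)+(t-1)^2((t+1)^2+2)$. By \eqref{eq:neg} and this
formula, $f(t)\ge c_3(1+|t|)$ on $\RR$, where $c_3>0$ depends only on
$c_2$. So the quartics $f\pm c_3t$ and $f\pm c_3$ are sos. With
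$a=4(1-u^3)$ and $b=3(u^4-1)$,
\[
F_\psi=\sum_\pm\Big(\frac14\pm\frac a{2c_3}\Big)(f\pm c_3t)
+\sum_\pm\Big(\frac14\pm\frac b{2c_3}\Big)(f\pm c_3).
\]
For small $\delta$, the four coefficients are nonnegative on
$[1,1+\delta]$.

\emph{Case 3: $\|\psi\|>c_1$, and $\psi(t_0)<c_2$ for some
$|t_0-1|\le c_2$.} As $c_2\to0$, the cubics $\psi/\|\psi\|$ of this case
approach the compact set of unit-norm cubics $(t-1)^2(at+b)$ with
$a,b\ge0$. Each member of that set has a positive second derivative at $1$.
So for small $c_2$, the cubic $\psi$ is strictly convex on a fixed
neighborhood of $1$. It has a minimizer $\theta$ there, with
\[
0\le\psi(\theta)<c_2,\qquad\psi'(\theta)=0,\qquad\psi''(\theta)\ge4c_4 .
\]
Here $c_4\in(0,1)$ depends only on $c_1$, and $\theta\to1$ uniformly as
$c_2\to0$.

Write $F_\psi(t,\theta)=\psi(\theta)+(t-\theta)^2\chi(t)$, where $\chi$ is
a monic quadratic. Then $\chi(\theta)\ge6\theta^2+2c_4$. Let $\psi_3\ge0$
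be the coefficient of $t^3$ in $\psi$. The minimizer of $\chi$ is
$\tau=-\theta-\psi_3/2<0$, and $\gamma:=\theta-\tau\ge1$. By
\eqref{eq:neg},
\[
\gamma^2\chi(\tau)\ge3\theta^3\gamma-c_2\ge\gamma .
\]
Hence $\chi(t)-c_4/\gamma=\|V(t)\|^2$, where $V(t)=(t-\tau,v_0)$ for a real
constant $v_0$. The number $\omega:=\|V(\theta)\|^2$ satisfies
$\omega\ge\gamma^2$ and $\omega\ge6\theta^2+c_4$.

Put $s=t-\theta$, $a=2(u^3-\theta^3)$ and
$b=(u-\theta)^2((u+\theta)^2+2u^2)$. Then
$F_\psi(t,u)=F_\psi(t,\theta)-2as+b$ and
$\langle V(t),V(\theta)\rangle=\omega+\gamma s$. It follows that
\[
F_\psi=\Big\|sV(t)-\frac a\omega V(\theta)\Big\|^2
+\Big(\frac{c_4}\gamma+\frac{2a\gamma}\omega\Big)s^2
+\Big(b-\frac{a^2}\omega\Big)+\psi(\theta).
\]
Let $u\in[1,1+\delta]$, with $c_2$ and $\delta$ small. Then
$|2a\gamma/\omega|\le2|a|/\gamma\le c_4/\gamma$, and
\[
b-\frac{a^2}\omega\ge(u-\theta)^2\Big(6-\frac{36}{6+c_4}-o(1)\Big)\ge0 .
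\]

In all three cases, every summand lies in $\mathcal{T}_\delta$.
\end{proof}

Fix this $\delta$. For $k\ge1$, let $\Lambda_k$ be the set of $x\in\X$ such
that $q_x$ is sos and, as polynomials in $(t,u)$,
\[
h_{\eta t,\eta u}(x)\in\mathcal{T}_\delta
\qquad\text{for }\eta=(1+\delta)^j,\quad-k\le j<k .
\]
These polynomials depend affinely on $x$. So $\Lambda_k$ has an SDr with
$O(k)$ blocks of bounded order.

\begin{theorem}\label{th:upper}
We have $\K\subseteq\Lambda_{k+1}\subseteq\Lambda_k$, and the Hausdorff
distance between $\K$ and $\Lambda_k$ is $O((1+\delta)^{-k})$.
\end{theorem}

\begin{proof}
The sets $\Lambda_k$ are nested by definition. Let $x\in\K$ and $\eta>0$.
The cubic $\psi(t)=\eta^{-4}q_x(x_5+\eta t)-t^4$ lies in $\mathcal{R}$, and
\[
h_{\eta t,\eta u}(x)=\eta^4F_\psi(t-x_5/\eta,u).
\]
Proposition \ref{prop:layer} and translation invariance give
$x\in\Lambda_k$.

Now let $x\in\Lambda_k$ and $\eta=(1+\delta)^{-k}$. The cubic
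$\phi(s)=q_x(x_5+s)-s^4=h_{x_5+s,s}(x)$ is nonnegative on $[\eta,1/\eta]$,
and its coefficients are bounded by an absolute constant. Lipschitz bounds
for $\phi(s)$ and $s^3\phi(1/s)$ on $[0,\eta]$ give
$\phi(s)\ge-C_1\eta(1+s^3)$ for all $s\ge0$. Since $q_x\ge0$ and $x_5\ge0$,
we obtain
\[
\Phi(x,t):=q_x(t)-(t-x_5)_+^4\ge-C_1\eta(1+t_+^3)\qquad(t\in\RR).
\]
The point $x^\circ=(2,0,0,0,\frac12)$ satisfies
$\Phi(x^\circ,t)\ge(1+t_+^3)/2$, and $\Phi$ is concave in $x$. Hence
$(x+2C_1\eta x^\circ)/(1+2C_1\eta)\in\K$. This point is at distance
$O(\eta)$ from $x$.
\end{proof}

\begin{corollary}\label{cor:rate}
Let $\varepsilon_N$ be the infimum of the Hausdorff distances between $\K$
and the sets $\Lambda\supseteq\K$ that have an SDr of weight at most $N$.
There are constants $c,C>0$ such that, for all large $N$,
\[
e^{-CN\log N}\le\varepsilon_N\le e^{-cN}.
\]
\end{corollary}

\begin{proof}
For $(t,u)\in[0,1]^2$, the function $h_{t,u}$ is nonnegative on $\K$ and
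its gradient has norm less than $5$. So Theorem \ref{th:lower} gives the
first inequality. Theorem \ref{th:upper} gives the second.
\end{proof}

\appendix
\section{}\label{app}

\noindent\emph{Proof of Proposition \ref{prop:smooth}.}
We rescale the factorization, in the spirit of \cite{BDP}. We then replace
one factor by an analytic center, whose algebraic degree we can bound.

\emph{Rescaling.} Write
$h_{t,u}(z)+\varepsilon=\langle A(t,u),B(z)\rangle$. By Lemma
\ref{lem:select}(ii), we may take $B$ bounded. Compress both factors to the
sum of the ranges of the $B(z)$. The closed convex hull $\mathcal{B}$ of
the $B(z)$ is then compact and contains a positive definite matrix. After a
block-diagonal congruence, the determinant attains its maximum on
$\mathcal{B}$ at the identity $\mathrm{Id}$. First-order optimality gives
$\tr B(z)\le N$. Put $R(z)=B(z)^{1/2}$.

Let $\mathcal{A}(t,u)$ be the set of $A\succeq0$ in the given pattern such
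that
\begin{equation}\label{eq:fiber}
\langle A,B(z)\rangle=h_{t,u}(z)+\varepsilon+\varepsilon\tr B(z)
\qquad(z\in\Z).
\end{equation}
It contains the positive definite matrix $A(t,u)+\varepsilon\mathrm{Id}$.
Since $\mathrm{Id}\in\mathcal{B}$, all its elements have trace at most
$9+N\le10N$, by \eqref{eq:bounds}. Let $S(t,u)$ be the positive definite
square root of the unique maximizer of the determinant on
$\mathcal{A}(t,u)$. Then (i) holds.

\emph{Analyticity.} Let $\mathcal{L}$ be the span of the $B(z)$, with basis
$B(z_1),\ldots,B(z_k)$. The consistent system \eqref{eq:fiber} is
equivalent to its equations for $z_1,\ldots,z_k$. A positive definite
solution is the maximizer exactly when its inverse $W$ lies in
$\mathcal{L}$. Fix $u$. Then $S\succ0$ and $W\in\mathcal{L}$ are determined
by
\begin{equation}\label{eq:system}
SWS=\mathrm{Id},\qquad
\langle S^2,B(z_l)\rangle=b_l(t)\quad(1\le l\le k),
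\end{equation}
where $b_l\in\RR[t]_4$. This is a square system in $(S,W)$. It has at most
$2N$ equations, each of degree at most four in $(t,S,W)$.

Its Jacobian in $(S,W)$ is nonsingular at our solution. Indeed, let
$(\dot S,\dot W)$ lie in the kernel and put $\dot A=S\dot S+\dot SS$. The
first equation gives $\dot A=-S^2\dot WS^2$, and the others give
$\langle\dot A,\dot W\rangle=0$. So $\|S\dot WS\|=0$. Hence $\dot W=0$ and
$\dot A=0$, and then $\dot S=0$ because $S\succ0$. The implicit function
theorem now proves (ii).

\emph{Degree.} By analyticity and the nonsingularity of the Jacobian, the
graph of $t\mapsto(S,W)$ lies in a one-dimensional irreducible component of
the complex solution set of \eqref{eq:system}. B\'ezout's inequality
\cite{Hei} bounds the degree of every component by the product of the
degrees of the equations, hence by $D:=4^{2N}$.

Let $\varphi(t)$ be an entry of $S(t,u)$. Projecting to the plane gives an
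irreducible polynomial $P(t,s)$ of degree at most $D$ with
$P(t,\varphi(t))=0$. By irreducibility, $P_s(t,\varphi(t))$ is not
identically zero. Four implicit differentiations give
\[
P_s(t,\varphi)^7\,\varphi^{(4)}=Q(t,\varphi),\qquad\deg Q\le7D .
\]
If $P$ divides $Q$, then $\varphi^{(4)}$ vanishes identically. Otherwise it
has at most $7D^2$ zeros, by B\'ezout's theorem.

\emph{Derivative bounds.} Put $\lambda=1/(30N(N+1)D^2)$. The matrices
$S(\cdot,u_1),\ldots,S(\cdot,u_{N+1})$ have at most $N(N+1)$ entries in
their blocks. So there is a closed interval of length $3\lambda$ in $(0,1)$
on which the third derivative of every entry $\varphi$ is monotone.

We have $|\varphi|\le\sqrt{10N}$. Apply the mean value theorem for third
differences with step $\lambda/3$. It gives a point in each outer third of
the interval at which $|\varphi'''|\le216\sqrt{10N}/\lambda^3$. By
monotonicity, this bound holds on the whole middle third. Since
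$\|R(z)\|\le\sqrt N$, statement (iii) follows with $c$ the midpoint of the
interval and $M=700N^2/\lambda^3$. This $M$ does not depend on the $u_i$,
and $\log M=O(N)$.\qed

\end{document}
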